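\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{float}
\usepackage{algorithm,algorithmicx}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\oracle}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof for Clustering with Queries\\ under Semi-Random Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Del Pia, Ma and Tzamos \cite{DMT22} showed that the large clusters of a hidden partition can be learned in polynomial time from few pairwise queries, even if each answer is left to an adversary with probability $p<1/2$. We give a short proof of their theorem, with better bounds. For $n$ points, an unknown number $k$ of clusters and $\delta=1-2p$, a deterministic one-pass algorithm recovers all clusters of size $\Omega(k^3\log n/\delta^4)$ with high probability, using $O(nk\log n/\delta^2+k^8\log^2n/\delta^8)$ queries.

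Like the original, the algorithm solves a semidefinite program, but it never rounds the solution to a clustering. Each row of the solution with a large sum nominates a set by a weighted vote, and a counting argument shows that a set with many nominations is exactly right. The only probabilistic step is a lemma that applies Hoeffding's inequality twice.
\end{abstract}

\section{Introduction}

Clustering asks us to divide a collection of items into groups of related ones. In tasks such as entity resolution, finding out whether two items are related is expensive, and the answer may be wrong. Mazumdar and Saha \cite{MS17} formalized this situation with an oracle that errs independently, with the same probability on every pair. We call that the \emph{fully-random model}. Del Pia, Ma and Tzamos \cite{DMT22} studied the following more general one.

\begin{definition}[Clustering with a semi-random oracle]\label{def model}
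The set $V=[n]$ is partitioned into clusters $V_1^*,\dots,V_k^*$. An algorithm is given $n$ and $p\in(0,1/2)$, but neither $k$ nor the partition. Each unordered pair of distinct points is \emph{corrupted} independently with probability $p$. On an uncorrupted pair, the query $\oracle(u,v)$ returns $1$ if $u,v$ share a cluster and $0$ otherwise. On a corrupted pair, an adversary chooses the answer.
\end{definition}

We let the adversary see the partition, the previous queries and answers, and even the whole set of corrupted pairs. Our algorithm stores its answers and never queries a pair twice. Throughout, $\delta:=1-2p$.

\subsection{Prior work}

Table~\ref{table} lists the closest guarantees for polynomial-time algorithms. Their common leading term is nearly optimal, since $\Omega(nk/\delta^2)$ queries are needed already in the fully-random model \cite{MS17}.

\begin{table}[H]\centering
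\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Model} & \textbf{Query Complexity} & \textbf{Cluster Size} & \textbf{Reference}\\
\hline
Fully-random & $O\big(\frac{nk\log n}{\delta^2}+\frac{k^{10}\log^2n}{\delta^4}\big)$ & $\Omega\big(\frac{k^4\log n}{\delta^2}\big)$ & \cite{PZ21}\\
 & $O\big(\frac{nk\log n}{\delta^2}+\frac{k^{5}\log^2n}{\delta^4}\big)$ & $\Omega\big(\frac{k^2\log n}{\delta^2}\big)$ & \cite{ZC23}\\
\hline
Semi-random & $O\big(\frac{nk\log n}{\delta^2}+\frac{k^{9}\log k\log^2n}{\delta^{12}}\big)$ & $\Omega\big(\frac{k^4\log n}{\delta^6}\big)$ & \cite[Theorem 2]{DMT22}\\
 & $O\big(\frac{nk\log n}{\delta^2}+\frac{k^{8}\log^2n}{\delta^{8}}\big)$ & $\Omega\big(\frac{k^3\log n}{\delta^4}\big)$ & Theorem~\ref{th main}\\
\hline
\end{tabular}
\caption{Efficient algorithms and the size of the clusters they recover}
\label{table}
\end{table}

The third row is the main theorem of \cite{DMT22}, and we know of no other earlier proof of it. Zurek and Chen \cite{ZC23} obtain the second row from a leave-one-out analysis of a semidefinite program (SDP). They also treat a semi-random block model, but its adversary may not alter pairs inside small clusters, so it does not cover Definition~\ref{def model}.

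\subsection{Our contributions}

We prove the following theorem by a short argument that uses no result from the clustering literature.

\begin{theorem}\label{th main}
There is a deterministic polynomial-time algorithm \textsc{Clustering}$(V,p)$ for which the following holds under the semi-random model with probability at least $1-2n^{-3}$. Every set it outputs is a cluster $V_i^*$, it outputs all clusters of size $\Omega\left(\frac{k^3\log n}{(1-2p)^4}\right)$, and it makes $O\left(\frac{nk\log n}{(1-2p)^2}+\frac{k^8\log^2n}{(1-2p)^8}\right)$ queries.
\end{theorem}

The hidden constants are absolute, so Theorem~\ref{th main} implies the main theorem of \cite{DMT22} for all $n$, $k$ and $p$.\footnote{For $k=1$ we read their factor $\log k$ as $1$. The literal reading can also be met: output nothing if $n<\log n/\delta^6$, and note that otherwise $\log^2n/\delta^8\le n\log n/\delta^2$.} We do not revisit the other results of that paper.

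\subsection{Technical overview}

The usual plan is to query all pairs of a small set $T$, find in $T$ a set of voters from one cluster, and classify the other points by a majority vote. In \cite{DMT22} this takes six steps.
\begin{enumerate}
\item The solution of an SDP is shown to be close to the true clustering of $T$.
\item It is rounded to a clustering of small cost by repeated random pivoting, whose guarantee is imported from \cite{ACN08,MS10}.
\item A union bound over all partitions of $T$ turns small cost back into small distance from the truth.
\item Three structural claims show that large parts exist and consist mostly of points from distinct clusters.
\item These parts are subsampled, and the vote is analyzed for impure sets of voters.
\item A doubling search, with a new sample each time, handles the unknown $k$.
\end{enumerate}

\paragraph{Our Approach}
We keep step 1, which takes a few lines and needs no triangle inequalities. It tells us that, for a suitable $s$, fewer than $s$ rows of the SDP solution are inaccurate. Now use each row as the weights of a vote on every point of $T$. An accurate row with a large sum wins every vote, so it identifies its own cluster in $T$ without error. We cannot tell which rows are accurate, but \emph{if $s$ rows produce the same set, then one of them is accurate}. This replaces steps 2--4.

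Exactness also removes step 5. We scan the points in increasing order, so the voters for a cluster are simply its first few points. They are determined by the partition and not by earlier answers. One event about the corrupted pairs therefore covers every vote, and the adversary's adaptivity plays no role. Finally, we let $T$ grow one point at a time, as in \cite{MS17} and in the inefficient algorithm of \cite{DMT22}. Our acceptance rule does not involve $k$, so step 6 is not needed.

\subsection{Further related work}

The estimate in step 1, our Lemma~\ref{lm sdp}, is not new. Its proof follows Mathieu and Schudy \cite{MS10}, as adapted in \cite{DMT22}. Gu\'edon and Vershynin \cite{GV16} developed a general method for such estimates, and Moitra, Perry and Wein \cite{MPW16} showed that it tolerates monotone adversaries. The feasible region we use is standard and appears, for example, in \cite{ZC23}. Growing a cluster by majority vote is taken from \cite{BSY99,MS17}, and voting to pass from approximate to exact recovery is familiar from block models \cite{ABH16}. What we add is the acceptance rule based on agreeing rows, and its combination with a fixed order of the points.

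\section{Preliminaries and Notation}

We assume $n\ge2$, use natural logarithms, and set $\ell:=\lceil 40\log n/\delta^2\rceil$. For matrices, $\ip{M}{M'}=\sum_{u,v}M_{uv}M'_{uv}$, the spectral norm is $\|M\|$, and $M_T$ is the restriction of $M$ to $T\times T$.

Let $\sigma_{uv}=1$ if $u,v$ lie in the same cluster and $\sigma_{uv}=-1$ otherwise. Let $A_{uv}=A_{vu}=2\oracle(u,v)-1$ for queried pairs, and $A_{uv}=\sigma_{uv}$ for all other entries. In particular $A_{vv}=1$. For $u\ne v$, let $\xi_{uv}=-1$ if the pair is corrupted and $\xi_{uv}=1$ otherwise, so that $\xi_{uv}$ has mean $\delta$. Put $\xi_{vv}=\delta$, and define the noise matrix $N$ by $N_{uv}=\sigma_{uv}(\xi_{uv}-\delta)$. Whatever the adversary does,
\begin{equation}\label{eq adversary}
\sigma_{uv}A_{uv}\ \ge\ \xi_{uv}\ =\ \delta+\sigma_{uv}N_{uv}\qquad\text{for all }u,v\in V.
\end{equation}

\begin{definition}\label{def regular}
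A \emph{prefix} is a nonempty set of the form $V_i^*\cap[j]$. The noise is \emph{regular} if
\begin{itemize}
\item[(a)] $\sum_{b\in P}\xi_{bv}\ge\delta|P|/2$ for every $v\in V$ and every prefix $P$ with $|P|\ge\ell$, and
\item[(b)] $\|N_T\|\le2\delta\sqrt{\ell|T|}$ for every nonempty $T\subseteq V$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lm regular}
The noise is regular with probability at least $1-2n^{-3}$.
\end{lemma}

Lemma~\ref{lm regular} is proved in Appendix~\ref{app regular}. Everything after it is deterministic.

Suppose the noise is regular, $P$ is a prefix with $|P|\ge\ell$, and $u\in P$. Since $\sigma_{bv}=\sigma_{uv}$ for all $b\in P$, inequality \eqref{eq adversary} and condition (a) give
\begin{equation}\label{eq vote}
\sigma_{uv}\sum_{b\in P}A_{bv}\ \ge\ \frac{\delta|P|}{2}\qquad\text{for all }v\in V.
\end{equation}
That is, the vote of $P$ decides correctly, and with a margin, whether $v$ belongs to the cluster containing $P$.

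\section{Computationally efficient algorithm}\label{sec efficient}

Algorithm~\ref{alg main} is the algorithm of Theorem~\ref{th main}. It maintains a family $C$ of discovered clusters and a pool $T$ of unassigned points.

\begin{algorithm}[H]
\caption{\textsc{Clustering}$(V,p)$ (Find the large clusters in one pass)}\label{alg main}
\begin{algorithmic}
\State $C\gets\emptyset$, $T\gets\emptyset$
\For{$v=1,\dots,n$}
  \State For each $S\in C$, query $v$ against the set $B_S$ of the $\ell$ smallest points of $S$
  \If{$\sum_{b\in B_S}A_{bv}>0$ for some $S\in C$} add $v$ to the first such $S$
  \Else{} add $v$ to $T$
  \EndIf
  \While{$T\ne\emptyset$ and \textsc{FindCluster}$(T)$ returns a set $S$}
    \State $C\gets C\cup\{S\}$, $T\gets T\setminus S$
  \EndWhile
\EndFor
\State \Return $C$
\end{algorithmic}
\end{algorithm}

Section~\ref{sec sdp} describes the SDP, and Section~\ref{sec find} uses it to define \textsc{FindCluster}. The proofs, ending with that of Theorem~\ref{th main}, are in Appendix~\ref{app proofs}.

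\subsection{The semidefinite program}\label{sec sdp}

For a nonempty set $T\subseteq V$ of size $m$, consider the following program over symmetric matrices $X\in\R^{T\times T}$:
\begin{equation}\label{pr sdp}\tag{SDP}
\max\ \ip{A_T}{X}\qquad\text{s.t.}\quad X\succeq0,\quad 0\le X_{uv}\le1\ \ \forall u,v\in T.
\end{equation}
Call $X$ \emph{near-optimal} if it is feasible and its value is within $\delta$ of the maximum. Such an $X$ can be computed deterministically in polynomial time.\footnote{The feasible region is bounded, has a polynomial-time separation oracle, and contains the Frobenius ball of radius $1/4$ around $(I+J)/4$, where $J$ is the all-ones matrix. So the ellipsoid method \cite{GLS81} finds, in time polynomial in $m$ and $\log(1/\epsilon)$, a matrix $Y$ within distance $\epsilon$ of the region whose value is at least the maximum minus $\epsilon$. Then $(Y+\epsilon(I+J))/(1+4\epsilon)$ is feasible and loses at most $4\epsilon m^2$ more. Take $\epsilon=\delta/(5m^2)$.} Let $X^*\in\{0,1\}^{T\times T}$ be the matrix with $X^*_{uv}=1$ exactly when $u,v$ lie in the same cluster.

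\begin{lemma}\label{lm sdp}
If the noise is regular and $X$ is near-optimal, then $\sum_{u,v\in T}|X^*_{uv}-X_{uv}|\le5\sqrt{\ell m^3}$.
\end{lemma}

\subsection{Exact clusters from agreeing rows}\label{sec find}

\begin{algorithm}[H]
\caption{\textsc{FindCluster}$(T)$ (Find one set $T\cap V_i^*$ exactly)}\label{alg find}
\begin{algorithmic}
\State Let $m=|T|$ and $s=4(\ell m^3/\delta^2)^{1/4}$
\State Query the pairs of $T$ not yet queried, and compute a near-optimal solution $X$ of \eqref{pr sdp}
\For{$u\in T$ with $\sum_{b\in T}X_{ub}\ge2s$}
  \State $u$ \emph{nominates} the set $S_u=\{v\in T\mid\sum_{b\in T}X_{ub}A_{bv}>0\}$
\EndFor
\If{some nonempty set is nominated by at least $s$ points} \Return the first such set
\Else{} \Return ``None''
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th find}
Suppose the noise is regular and $T\ne\emptyset$ is a union of prefixes.
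\begin{itemize}
\item If \textsc{FindCluster}$(T)$ returns a set, that set equals $T\cap V_i^*$ for some $i\in[k]$ and has at least $\ell$ points.
\item If it returns ``None'', then $|T\cap V_i^*|<3s$ for every $i\in[k]$.
\end{itemize}
\end{theorem}

The value of $s$ is chosen so that, by Lemma~\ref{lm sdp}, fewer than $s$ rows have enough error to overturn a margin of $\delta s/2$ in \eqref{eq vote}. The first item of Theorem~\ref{th find} keeps Algorithm~\ref{alg main} free of mistakes. The second keeps the pool small, because $s$ grows only like $|T|^{3/4}$.

\appendix

\section{Proof of Lemma~\ref{lm regular}}\label{app regular}

We use two textbook facts. First, by Hoeffding's inequality \cite{Hoe63}, for $t>0$ and real coefficients $a_e$ indexed by unordered pairs of distinct points,
\[
\Pr\Big(\sum_e a_e(\xi_e-\delta)\ge t\Big)\le\exp\Big(-\frac{t^2}{2\sum_e a_e^2}\Big).
\]
Second, there is a set $\mathcal N_m$ of at most $9^m$ unit vectors in $\R^m$, a $1/4$-net of the sphere, such that $\|M\|\le2\max_{x\in\mathcal N_m}|x^\top Mx|$ for every symmetric $m\times m$ matrix $M$ \cite[Lemmas 5.2 and 5.4]{Ver12}.

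For fixed $P$ and $v$, condition (a) fails with probability at most $\exp(-\delta^2|P|/8)\le n^{-5}$. A prefix is determined by its largest point, so there are at most $n^2$ choices of $(P,v)$. Hence (a) fails with probability at most $n^{-3}$.

For (b), fix $T$ of size $m$ and $x\in\mathcal N_m$. We have $x^\top N_Tx=\sum_{u<v}2\sigma_{uv}x_ux_v(\xi_{uv}-\delta)$, and the squares of these coefficients sum to at most $2$. Thus
\[
\Pr\big(|x^\top N_Tx|\ge\delta\sqrt{\ell m}\big)\le2\exp(-\delta^2\ell m/4)\le2n^{-10m}.
\]
There are at most $(9n)^m\le n^{5m}$ choices of $(T,x)$ for each $m$. Hence (b) fails with probability at most $\sum_{m=1}^n2n^{-5m}\le n^{-3}$. \hfill$\qedsymbol$

\section{Proofs for Section~\ref{sec efficient}}\label{app proofs}

\subsection{Proof of Lemma~\ref{lm sdp}}

The matrix $X^*$ is feasible, since it is block diagonal with all-ones blocks. Let $D=X^*-X$. The entries of $X$ lie in $[0,1]$, so $D_{uv}=\sigma_{uv}|D_{uv}|$. Near-optimality and \eqref{eq adversary} give
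\[
\delta\ \ge\ \ip{A_T}{D}\ =\ \sum_{u,v\in T}\sigma_{uv}A_{uv}|D_{uv}|\ \ge\ \delta\sum_{u,v\in T}|D_{uv}|+\ip{N_T}{D}.
\]
Every feasible $Y$ is positive semidefinite with trace at most $m$, so condition (b) gives $|\ip{N_T}{Y}|\le\|N_T\|\operatorname{tr}Y\le2\delta\sqrt{\ell m^3}$. Applying this to $X^*$ and to $X$, we get $\sum_{u,v}|D_{uv}|\le1+4\sqrt{\ell m^3}\le5\sqrt{\ell m^3}$. \hfill$\qedsymbol$

\subsection{Proof of Theorem~\ref{th find}}

If $s>m$, no point nominates and both items are trivial. So assume $s\le m$. Then $s^4\ge\ell m^3\ge\ell s^3$, and thus $s\ge\ell$.

For $u\in T$, let $P_u$ be the set of points of $T$ in the cluster of $u$. It is a prefix, and row $u$ of $X^*$ is its indicator vector. Let $e_u=\sum_{b\in T}|X^*_{ub}-X_{ub}|$, and call $u$ \emph{accurate} if $e_u<\delta s/2$. By Lemma~\ref{lm sdp},
\[
\sum_{u\in T}e_u\le5\sqrt{\ell m^3}=\frac{5}{16}\delta s^2<s\cdot\frac{\delta s}{2},
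\]
so fewer than $s$ points are inaccurate.

Let $u$ be accurate. Its row sum $\sum_bX_{ub}$ differs from $|P_u|$ by at most $e_u<s$. Moreover, if $|P_u|\ge s$ then $S_u=P_u$, because \eqref{eq vote} gives, for every $v\in T$,
\[
\sigma_{uv}\sum_{b\in T}X_{ub}A_{bv}\ \ge\ \sigma_{uv}\sum_{b\in P_u}A_{bv}-e_u\ \ge\ \frac{\delta s}{2}-e_u\ >\ 0.
\]

A returned set is nominated by at least $s$ points, hence by an accurate point $u$. The row sum of $u$ is at least $2s$, so $|P_u|>s\ge\ell$ and the set is $P_u$. This proves the first item.

If $|T\cap V_i^*|\ge3s$, then $T\cap V_i^*$ contains more than $2s$ accurate points. Each has row sum greater than $2s$ and nominates $T\cap V_i^*$, so a set is returned. This proves the second item. \hfill$\qedsymbol$

\subsection{Proof of Theorem~\ref{th main}}

By Lemma~\ref{lm regular}, it suffices to prove the guarantees when the noise is regular.

\paragraph{Every output is a cluster.}
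We claim that, from the placement of $v$ to the end of its iteration, the members of $C$ are sets $V_i^*\cap[v]$ of size at least $\ell$, and $T$ is the rest of $[v]$. In particular, $T$ is a union of prefixes. Initially $C$ and $T$ are empty. When $v$ arrives, each $B_S$ is a prefix of size $\ell$ by induction. So by \eqref{eq vote}, $v$ joins the member of $C$ from its own cluster if there is one, and joins $T$ otherwise. The while loop preserves the claim by the first item of Theorem~\ref{th find}. Taking $v=n$, every output is a cluster, and every other cluster lies in the final pool $T$.

\paragraph{Every large cluster is output.}
Let $r=\max_i|T\cap V_i^*|$ at the end of any iteration. If $T\ne\emptyset$, the last call returned ``None'', so $r<3s$ by the second item of Theorem~\ref{th find}. Since $|T|\le kr$, this gives $r^4<12^4\ell(kr)^3/\delta^2$. Thus, whether or not $T$ is empty,
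\[
r<R:=\frac{12^4k^3\ell}{\delta^2}=O\Big(\frac{k^3\log n}{\delta^4}\Big).
\]
So no cluster of size at least $R$ lies in the final pool, and all such clusters are output.

\paragraph{Queries and time.}
The votes of the sets $B_S$ use at most $nk\ell$ queries. The points of a cluster leave the pool only all together, and after that no point of this cluster enters it. As each iteration adds at most one point, the bound $r<R$ shows that each cluster sends fewer than $R+1$ points to the pool during the whole run. \textsc{FindCluster} queries only pairs of points that enter the pool, each pair at most once. The total number of queries is therefore at most
\[
nk\ell+k^2(R+1)^2=O\Big(\frac{nk\log n}{\delta^2}+\frac{k^8\log^2n}{\delta^8}\Big).
\]
Finally, each call to \textsc{FindCluster} either ends an iteration or removes points from the pool for good. So there are at most $2n$ calls, and each takes polynomial time. \hfill$\qedsymbol$

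\end{document}
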